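# Uniformly stable synchronization has a sharp limit in bounded-degree directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which weights and directions maximize synchronizability when the linear stability estimates must not depend on network size. Degrees and weights are bounded, weights are nonnegative, and the stability region is bounded, convex and separated from the origin. Let $\mu>2$ bound the largest adjacency eigenvalue of the topology, and let $r=\sqrt{2/\mu}$. We prove that with input strengths at most one, every assignment needs at least $1/(1-r)$ times the coupling of a master–slave pair. If short odd cycles are rare, the relative coupling range is at most $(1-r)/(1+r)$ times that of the pair. For sufficiently round stability regions, both limits are attained on random regular topologies of even degree and on a class of heterogeneous ones. There, maximizing the range forces almost all links to be unidirectional, with explicit weights. At every even degree $d\ge4$, the same values are approached by unweighted non-diagonalizable networks whose nonzero eigenvalues are all equal.

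---

Much of what is known about the influence of network structure on synchronization comes from the master stability function [1], which reduces stability to the position of the eigenvalues of the coupling matrix. This reduction showed that heterogeneous topologies can be hard to synchronize and that weighting their links can help [2]. Nishikawa and Motter [3] extended it to non-diagonalizable matrices and solved the resulting optimization problem. On any connected topology, a loop-free assignment with one master oscillator and normalized inputs makes all nonzero eigenvalues equal, which gives the widest coupling range at the lowest cost.

These networks can have large Jordan blocks, and hence long transients [3]. It has been argued that the resulting amplification of perturbations creates a trade-off between optimality and robustness [4]. This claim has been contested [5] and examined through pseudospectra [6]. In a large network, what matters is whether the amplification stays bounded as nodes are added. This leads to the question: *On a given large topology, which weights and directions maximize the range of coupling strengths for which synchronization is stable with constants independent of the size?*

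For undirected networks, the relevant obstruction is the Alon–Boppana bound, which at degree $d$ gives the relative spectral radius $2\sqrt{d-1}/d$ [7]. For unweighted directed graphs with $k$ inputs and $k$ outputs per node, the corresponding value is $1/\sqrt k$ [8]. Parzanchevski [9] proved that this is a lower bound for almost-normal families, and a lower bound for random directed graphs appears in Ref. [10]. Eigenvalues in general obey no such bound, as de Bruijn graphs show [9,11]. Comparisons with the covering tree are also known when the weights are lifted from a fixed graph [12]. Our question requires a bound over all assignments, including those that use links in both directions with unequal strengths or normalize nothing.

We prove that this bound is governed by $r=\sqrt{2/\mu}$, where $\mu$ bounds the largest eigenvalue of the *undirected* topology. It limits the threshold on every bounded-degree topology, and it limits the range when short odd cycles are rare. On a class of random topologies, and for sufficiently round stability regions, we solve the maximization problem and determine the form of every maximizer. Finally, we construct networks that are exactly optimal in the sense of Ref. [3] and also come arbitrarily close to the new limits for their even maximum degree. Equality of the eigenvalues therefore need not be traded for bounded amplification.

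Consider $n$ identical oscillators governed by

$$
\dot{\mathbf x}_i=\mathbf F(\mathbf x_i)-\sigma\sum_jL_{ij}\mathbf H(\mathbf x_j),\qquad L=D-W. \tag{1}
$$

The topology is a simple undirected graph with adjacency matrix $A$. The strength $W_{ij}\ge0$ of the input that $i$ receives from $j$ vanishes unless $A_{ij}=1$. The diagonal matrix $D$ holds the input strengths $D_i=\sum_jW_{ij}$. Fix a solution $\mathbf s(t)$, $t\ge0$, of the uncoupled equation along which $D\mathbf F$ and $D\mathbf H$ are bounded and continuous. Let $\phi_t(\alpha)$ be the fundamental matrix of $\dot\eta=[D\mathbf F(\mathbf s)-\alpha D\mathbf H(\mathbf s)]\eta$, and let

$$
\Lambda(\alpha)=\limsup_{t\to\infty}t^{-1}\log\|\phi_t(\alpha)\|.
$$

We assume throughout that $\Lambda$ is continuous and that the stability region $\Omega=\{\Lambda<0\}$ is bounded and convex. It meets the real axis in $(\alpha_1,\alpha_2)$, and we assume $0<\alpha_1<\alpha_2$.

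A *family* is a sequence of networks with $n\to\infty$ and with degrees and weights bounded independently of $n$. We write $\|\cdot\|_\perp$ for the Euclidean distance from the vectors that are the same at all nodes, and also for the induced operator norm. The letter $C$ denotes constants independent of $n$ and $t$. A family is *uniformly stable* at $\sigma>0$ if, for some $\gamma>0$ and all large $n$, every solution of the variational equation of (1) satisfies

$$
\|\xi(t)\|_\perp\le Ce^{-\gamma t}\|\xi(0)\|_\perp .
$$

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the infimum and supremum of such $\sigma$. As in Ref. [3], synchronizability is measured by $\sigma_{\max}/\sigma_{\min}$.

We first need a condition for uniform stability. Following the standard pseudospectral approach [13], define

$$
\delta(z)=\liminf_{n\to\infty}\ \min_{\|v\|_\perp=1}\|(L-z)v\|_\perp,\qquad
\mathcal S=\{z\in\mathbb C:\delta(z)=0\}.
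$$

The minimum is 1-Lipschitz in $z$ and $\|L\|$ is bounded, so $\mathcal S$ is compact.

**(A)** *A family is uniformly stable at $\sigma$ if and only if $\sigma\mathcal S\subset\Omega$.*

To see this, let $\Phi_t$ be the propagator of the variational equation modulo synchronous perturbations. If $z\in\mathcal S$, there are vectors with $\|v\|_\perp=1$ and $\|(L-z)v\|_\perp\to0$ along a subsequence. For fixed $t$, Duhamel's formula gives $\Phi_t(v\otimes\eta)-v\otimes\phi_t(\sigma z)\eta\to0$. Hence $\|\phi_t(\sigma z)\|\le\limsup_n\|\Phi_t\|_\perp$, which proves necessity.

Conversely, choose a contour in $\sigma^{-1}\Omega$ that encloses $\mathcal S$. For large $n$ it encloses the spectrum of $L$ modulo constants, the resolvent is uniformly bounded on it, and

$$
\Phi_t=\frac1{2\pi i}\oint(z-L)^{-1}\otimes\phi_t(\sigma z)\,dz .
$$

The functions $t^{-1}\log\|\phi_t(\sigma z)\|$ are subharmonic and locally uniformly bounded above. For some $\gamma>0$, their upper limit is at most $-2\gamma$ near the contour. By Hartogs' lemma [14], they are at most $-\gamma$ on the contour for all large $t$. This proves (A).

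The criterion excludes master oscillators. If node $o$ has no input, the zero-sum row vector $e_o^T-n^{-1}\mathbf 1^T$ has norm close to one, and $L$ maps it to a vector of norm $O(n^{-1/2})$. Thus $0\in\mathcal S$. Every loop-free network has such a node, so no loop-free family is uniformly stable at any $\sigma$.

We now turn to the maximization problem. We will see that $\mathcal S$ always has real points, and we denote the smallest and largest by $\lambda_-$ and $\lambda_+$.

**(B)** *Suppose that the largest eigenvalue of every topology in a family is at most $\mu$, where $\mu>2$, and put $r=\sqrt{2/\mu}$. If all input strengths are at most one, then $\lambda_-\le1-r$, and so*

$$
\sigma_{\min}\ge\frac{\alpha_1}{1-r}. \tag{2}
$$

*If the topologies have $o(n)$ cycles of each fixed odd length, then $(1+r)\lambda_-\le(1-r)\lambda_+$, whatever the input strengths, and so*

$$
\frac{\sigma_{\max}}{\sigma_{\min}}\le\frac{\alpha_2}{\alpha_1}\,\frac{1-r}{1+r}. \tag{3}
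$$

Here (2) and (3) apply whenever some $\sigma$ is uniformly stable. They follow from the bounds on $\lambda_\pm$, because (A) requires $\alpha_1<\sigma\lambda_-$ and $\sigma\lambda_+<\alpha_2$.

To prove those bounds, view each network from a uniformly chosen node. By compactness, a subsequence converges locally in distribution to a random weighted network $G$ with root $o$ [15]. Sums over $j$ below run over the neighbors of the node in question. The limit has three properties.

(*i*) For every bounded measurable function $f$ of the network and an ordered pair of neighbors, $\mathbb E\sum_jf(o,j)=\mathbb E\sum_jf(j,o)$. This is the mass transport principle [15].

(*ii*) For every bounded measurable function $w_i$ of the network seen from $i$, we have $\mathbb E\sum_jw_ow_j\le\mu\,\mathbb Ew_o^2$. For continuous $w$, this is the limit of the same inequality in the finite networks. It extends by density, since (*i*) makes the left side continuous in $L^2$.

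(*iii*) Almost surely, $\|(L-z)v\|\ge\delta(z)\|v\|$ for all $z$ and all $v\in\ell^2(G)$. Indeed, every ball of $G$ is almost surely a limit of balls in the finite networks. A finitely supported $v$ can be copied into these balls, where $\|v\|_\perp\to\|v\|$.

The central step is the following inequality.

*Let $T$ be a matrix with bounded nonnegative entries, determined measurably by $G$ and supported on its links and its diagonal. Suppose that its row sums satisfy $T_i\ge K$ for a constant $K>1$. Suppose also that the rows of $\sum_{t\ge0}T^t$ have $\ell^2$ norms bounded by a nonrandom constant. Then*

$$
K^2\le\mu/2. \tag{4}
$$

Lift $T$ to the universal covering tree of $G$, and give each walk the product of the entries along it as its weight. The entries of $\sum_tT^t$ on $G$ are sums, over fibers, of the corresponding entries on the tree. The row norms on the tree therefore obey the same bound.

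For neighbors $i,j$, let $a_{ij}$ be the total weight of the walks on the tree that start at a lift of $i$ and stop on first reaching the adjacent lift of $j$. Put

$$
p_{ij}=a_{ij}a_{ji},\qquad g_i=1-T_{ii}-\sum_jT_{ij}a_{ji}.
$$

The first returns to a lift of $i$ have total weight $1-g_i$, so all closed walks there have total weight $1/g_i$. Thus $0<g_i\le1$, and both $a_{ij}$ and $1/g_i$ are bounded. Splitting a walk at its first step gives the usual tree recursion (compare Ref. [12]),

$$
a_{ij}=T_{ij}+\Big(T_{ii}+\sum_{j'\ne j}T_{ij'}a_{j'i}\Big)a_{ij},
$$

which is equivalent to

$$
g_ia_{ij}=T_{ij}(1-p_{ij}). \tag{5}
$$

In particular, $p_{ij}<1$. The definition of $g_i$ also gives

$$
\sum_jT_{ij}(1-Ka_{ji})=Kg_i+(T_i-K)+(K-1)T_{ii}.
$$

Dividing by $g_i\le1$ and using (5), we obtain

$$
\sum_j\frac{a_{ij}-Kp_{ij}}{1-p_{ij}}\ge T_i. \tag{6}
$$

A second inequality comes from square summability. For each node of the tree, multiply the $a$'s along the shortest path to it from a fixed lift of $i$. Let $S_i$ be the sum of the squares of these products. Each product is at most the corresponding entry of $\sum_tT^t$, so $1\le S_i\le C$. If $S_{ij}$ is the contribution of the branch through $j$, then

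$$
S_i=1+\sum_jS_{ij},\qquad S_{ij}=a_{ij}^2(S_j-S_{ji}).
$$

Solving the equations for $S_{ij}$ and $S_{ji}$ gives $(1-p_{ij}^2)S_{ij}=a_{ij}^2S_j-p_{ij}^2S_i$. With $w_i=1/S_i$, it follows that

$$
\sum_j\frac{a_{ij}^2w_i/w_j-p_{ij}^2}{1-p_{ij}^2}=1-w_i\le1. \tag{7}
$$

The terms in (6) and (7) are bounded, since they equal $T_{ij}(1-Ka_{ji})/g_i$ and $S_{ij}/S_i$, respectively.

Multiply (6) by $2Kw_i^2$ and subtract $K^2w_i^2$ times (7). On the link $\{i,j\}$, write

$$
p=p_{ij},\qquad X=Ka_{ij}w_i/w_j,\qquad Y=Ka_{ji}w_j/w_i .
$$

The result is

$$
(2KT_i-K^2)w_i^2\le\sum_je_{ij}, \tag{8}
$$

where

$$
e_{ij}=w_iw_j\left[\frac{2X-2K^2p\,w_i/w_j}{1-p}-\frac{X^2-K^2p^2w_i/w_j}{1-p^2}\right].
$$

Now add the contributions of the two ends of a link. Using $XY=K^2p$ and completing the square in $X+Y$, we find $e_{ij}+e_{ji}=w_iw_j(1-\Delta_{ij})$, where

$$
(1-p^2)\Delta_{ij}=(1+p-X-Y)^2+2(K^2-1)p(1+p)+K^2p(2+p)\frac{(w_i-w_j)^2}{w_iw_j}. \tag{9}
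$$

Since $K>1$, every term on the right is nonnegative. Taking expectations in (8) and applying (*i*) gives

$$
\begin{aligned}
2K\,\mathbb E\big[w_o^2(T_o-K)\big]&+\tfrac12\,\mathbb E\sum_jw_ow_j\Delta_{oj}\\
&+\tfrac12\Big(\mu\,\mathbb Ew_o^2-\mathbb E\sum_jw_ow_j\Big)\le\Big(\frac\mu2-K^2\Big)\mathbb Ew_o^2 .
\end{aligned} \tag{10}
$$

All three terms on the left are nonnegative, which proves (4).

To deduce (B), recall that the spectral radius of a bounded nonnegative operator on $\ell^2$ belongs to its spectrum [16]. Being a boundary point of the spectrum, it is an approximate eigenvalue. It is also at least as large as every diagonal entry. Apply this to $b-L$ on $G$, with $b$ a large constant. By (*iii*), the set $\mathcal S$ has a real point, and the spectral radius of $b-L$ is at most $b-\lambda_-$. Consequently $D_i\ge\lambda_-$. For $x<\lambda_-$, the Neumann series shows that $(L-x)^{-1}$ exists and is nonnegative, and by (*iii*) its norm is at most $1/\delta(x)$.

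We also use an elementary fact: if $U$ and $(I-U)^{-1}$ are bounded and nonnegative, then $\sum_tU^t\le(I-U)^{-1}$ entrywise. This holds because the partial sums equal $(I-U)^{-1}-U^t(I-U)^{-1}$.

Suppose first that all $D_i\le1$. If $\lambda_-\le0$, there is nothing to prove. Otherwise take $0<x<\lambda_-$ and set $T=(I-L)/(1-x)$. Its row sums are $K=1/(1-x)$, and $(I-T)^{-1}=(1-x)(L-x)^{-1}$. Thus (4) gives $x\le1-r$, and we let $x\uparrow\lambda_-$.

Suppose instead that short odd cycles are rare. Then $G$ is almost surely bipartite, and changing signs on one side turns $L$ into the nonnegative operator $D+W$. The preceding argument shows that $D_i\le\lambda_+$. It also shows that, for $y>\lambda_+$, the operator $(y-D-W)^{-1}$ is nonnegative with norm at most $1/\delta(y)$. Since $\lambda_+\ge0$, we may again assume $\lambda_->0$ and take $0<x<\lambda_-$. For each of the matrices

$$
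U=(D-x)^{-1}W,\qquad V=(y-D)^{-1}W,
$$

the sum of the powers has norm bounded by a nonrandom constant. As in Kingman's convexity argument [17], we take an entrywise geometric mean,

$$
T_{ij}=U_{ij}^{\theta}V_{ij}^{1-\theta},\qquad\theta=\frac y{x+y}.
$$

The arithmetic–geometric mean inequality, applied to each walk, gives $T^t\le\theta U^t+(1-\theta)V^t$. The same inequality gives

$$
T_i=\frac{D_i}{(D_i-x)^\theta(y-D_i)^{1-\theta}}\ge\frac{D_i}{\theta(D_i-x)+(1-\theta)(y-D_i)}=\frac{y+x}{y-x}. \tag{11}
$$

Hence (4) applies with $K=(y+x)/(y-x)$ and yields $(1+r)x\le(1-r)y$. Letting $x\uparrow\lambda_-$ and $y\downarrow\lambda_+$ completes the proof of (B).

We next solve the maximization problem on a class of random topologies. Let $B$ be a fixed symmetric irreducible matrix of nonnegative integers, with largest eigenvalue $\beta>1$ and positive eigenvector $u$. Assume that its other eigenvalues have modulus at most $\sqrt\beta$. Create $N$ nodes of each type $\tau$, where the types index the rows of $B$. For each ordered pair $(\tau,\tau')$, draw $B_{\tau\tau'}$ independent uniform bijections from type $\tau$ to type $\tau'$, and link each node to its images. Discard self-links and merge repeated links. The largest eigenvalue of the topology is then at most $\mu=2\beta$, so $r=1/\sqrt\beta$. We write $u_i$ for the entry of $u$ at the type of node $i$.

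With one type, this is the permutation model of a random regular graph of even degree $d=2\beta\ge4$. When $B$ has rank one, it gives heterogeneous topologies without degree correlations. In that case $u_i$ is proportional to the nominal degree of $i$, and $\mu=\langle d^2\rangle/\langle d\rangle$.

We use the theorem of Bordenave and Collins [12, Theorem 3]. It states that the norm of any fixed polynomial in independent uniform permutation matrices, restricted to zero-sum vectors, converges in probability to its norm in the regular representation of the free group. Also, the expected number of cycles of each fixed length, including self-links and repeated links, is bounded. A diagonal argument therefore gives events, with probability tending to one, along which any prescribed countable set of these norms converges and each cycle count is $o(n)$. We call a sequence of topologies drawn from these events *typical*.

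Call $\Omega$ *round* (for the given $r$) if it contains every closed disk $|\alpha-\sigma|\le r\sigma$ whose real diameter lies in $(\alpha_1,\alpha_2)$. A disk is round for every $r$. A region whose boundary is $C^2$ near $\alpha_1$ and $\alpha_2$ is round for all small $r$, since it contains the convex hull of two open disks tangent at those points.

**(C)** *On a typical sequence of topologies, let each node $i$ receive input from each of its images $j$ with strength*

$$
W_{ij}=\frac{u_j}{\beta u_i}, \tag{12}
$$

*adding the strengths of repeated links. If $\Omega$ is round, this family is uniformly stable exactly when*

$$
\frac{\alpha_1}{1-r}<\sigma<\frac{\alpha_2}{1+r}. \tag{13}
$$

*If this interval is empty, no family on these topologies is uniformly stable at any $\sigma$. Otherwise, the assignment attains both (2) and (3).*

*Conversely, every family on these topologies that attains (3) has the following form, after multiplication of all weights by one constant. For each $\varepsilon>0$, all but $o(n)$ nodes satisfy $|D_i-1|<\varepsilon$. On all but $o(n)$ links, the weight in one direction is within $\varepsilon$ of (12), and the weight in the other is less than $\varepsilon$.*

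For the assignment (12), we have $L=I-P$ with $P$ stochastic, where self-links are kept on the diagonal of $P$. The functions that are constant on each type form an invariant subspace. There $P$ is similar to $B/\beta$, so $\|P^t\|_\perp\le Cr^t$. The orthogonal complement is also invariant. The $(\tau,\tau')$ block of $P^t$ is $\beta^{-t}u_{\tau'}/u_\tau$ times a sum of $(B^t)_{\tau\tau'}\le\beta^t$ distinct words of length $t$ in the permutations, with no inverses. By Haagerup's inequality [18], a sum of $M$ distinct reduced words of length $t$ in a free group has norm at most $(t+1)\sqrt M$. Therefore

$$
\limsup_n\|P^t\|_\perp\le C(t+1)r^t .
$$

The left side is at least $|1-z|^t$ for $z\in\mathcal S$, so $\mathcal S$ lies in the disk $|z-1|\le r$. By (B), $\lambda_\pm=1\pm r$. The first part of (C) now follows from (A) and (B).

For the converse, we need a spectral gap of the topology. The matrix $Q_{ij}=\beta u_iP_{ij}/u_j$ counts the drawn links. Since $Qu=Q^Tu=\beta u$, it has norm $\beta$. Suppose that unit vectors $v\perp u$ satisfied $\langle v,(Q+Q^T)v\rangle\to2\beta$ along a subsequence. Then $Qv-\beta v\to0$, and the vectors with entries $v_i/u_i$ would give $0\in\mathcal S$ for the assignment (12), which is false. Hence $Q+Q^T$ has a uniform gap below $\mu$. It differs from $A$ in $o(n)$ bounded entries. If we retain the types in the local limit, (*ii*) therefore improves to

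$$
\mu\,\mathbb Ew_o^2-\mathbb E\sum_jw_ow_j\ge\kappa\min_c\mathbb E(w_o-cu_o)^2,\qquad\kappa>0. \tag{14}
$$

Now take any family that attains (3), and rescale it so that $\lambda_\pm=1\pm r$. In any of its local limits, use the matrix $T$ of (11) and let $x\uparrow1-r$ and $y\downarrow1+r$. Then $K^2\to\beta=\mu/2$. Since (10) is homogeneous in $w$, we may normalize $\mathbb Ew_o^2=1$, and each of its three terms tends to zero.

By (14), the third term forces $w$ to converge in $L^2$ to a positive multiple of $u$. The first term then gives $T_o-K\to0$ in probability. Equality in the limit of (11) requires $D_o-(1-r)=(1+r)-D_o$. Thus all input strengths equal one almost surely, and $T\to W/r$.

The second term gives $\Delta_{oj}\to0$ in probability. Since $\beta>1$, Eq. (9) implies $p\to0$, $X+Y\to1$ and $XY\to0$. By (5), and because $T_{ii}=0$, we have $1/g_i=1+\sum_jp_{ij}/(1-p_{ij})\to1$. Hence $a_{ij}\to W_{ij}/r$. The limits of $X$ and $Y$ are therefore

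$$
\beta W_{ij}u_i/u_j\qquad\text{and}\qquad\beta W_{ji}u_j/u_i,
$$

and they have sum one and product zero. So one direction of each link has the weight (12), and the other has weight zero. Since this holds in every subsequential limit, (C) follows.

It remains to determine whether this performance is compatible with the optimality condition of Ref. [3], namely that all nonzero eigenvalues be equal.

**(D)** *For every integer $k\ge2$ and every $\rho>k^{-1/2}$, there is a family with $L=I-P$, where $kP$ is a 0–1 matrix with $k$ ones in each row and column, such that*

$$
P^t=n^{-1}\mathbf 1\mathbf 1^T\quad\text{for }t\ge C\log n,\qquad
\|P^t\|_\perp\le C\rho^t\quad\text{for all }t. \tag{15}
$$

Such a network has eigenvalues $0,1,\dots,1$, and it is non-diagonalizable once $n>k$. Its topology has degree at most $2k$, and $\mathcal S$ lies in the disk $|z-1|\le\rho$. Suppose that $\Omega$ is round for $r=k^{-1/2}$. By (A), every compact subinterval of (13) is then uniformly stable for one of these families.

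The construction gives each node a short window of symbols, which is shifted as in a de Bruijn graph, and a long address. Occasional shifts of the address erase it in finite time, and permutations applied between the shifts produce the decay. We cannot schedule these operations by a periodic counter, which would create nonzero eigenvalues of $P$. We read the schedule from the symbols instead, using local minima as in content-dependent chunking [19].

Let $Z=\{0,\dots,k-1\}$ and fix $\ell\ge2$. For $\omega\in Z^{\mathbb Z}$, write $\omega[i]=\omega_i\cdots\omega_{i+\ell-1}$. Call $i$ a *marker* if $\omega[i]\le\omega[j]$ in lexicographic order whenever $|j-i|\le\ell^2$. A marker $i$ *covers* the positions $i,\dots,i+\ell-1$. A *hole* is a maximal interval of uncovered positions. The *skeleton* of $\omega$ consists of its markers and its symbols at covered positions.

From a nonmarker we can move to a strictly smaller word within distance $\ell^2$, and this can be repeated fewer than $k^\ell$ times. Holes therefore have bounded length. They are separated by at least $\ell$ covered positions. Markers within distance $\ell^2$ of each other carry the same word.

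Given the skeleton, the holes can be filled independently, and the admissible fillings of a hole depend only on its length and its two flanking words. To prove this, call $j\in[i,i']$ a *local marker* if it passes the marker test against the positions in $[i,i']$. We claim that a set unbounded in both directions is the marker set exactly when, for each pair of consecutive elements $i<i'$, the local markers of $[i,i']$ are just $i$ and $i'$.

If $i$ and $i'$ are markers, an interior local marker also passes the test against positions beyond them, by comparison through $i$ or $i'$. It would thus be a marker, so none exists. Conversely, assume the local conditions. Interior positions fail the test. An element of the set passes it, by a chain of comparisons through the elements that lie between it and the tested position. This proves the claim, and each local condition involves at most one hole.

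Put $R=2\ell^2$. Call $j$ a *feed* if a hole starts at $j+R$, or if the whole interval $[j+R,j+R+\ell R]$ is covered. The skeleton determines the feeds. The gaps between feeds are bounded, because holes have bounded length.

Among $t$ consecutive positions, at most $2t/\ell+C$ are uncovered feeds. Indeed, at most $t/\ell+1$ feeds are of the first kind. An uncovered feed of the second kind lies at most $R$ positions before the start of a covered run longer than $\ell R$, which accounts for at most $t/\ell+C$ more.

The permutations come from the theorem of Hall, Puder and Sawin [20, Corollary 1.3]. It implies that a connected bipartite $M$-regular multigraph has a $k$-sheeted covering whose new eigenvalues have modulus at most $2\sqrt{M-1}$. For $M\ge3$ such a covering is connected. Apply the theorem $m$ times, starting from two nodes joined by $M$ links. Label each side by $Z^m$ so that the covering maps delete the last digit. The lifts of the $M$ links define permutations $\pi_{M,1},\dots,\pi_{M,M}$ of $Z^m$. These preserve the length of the common prefix of any two addresses, and

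$$
\Big\|\sum_{a=1}^Mf\circ\pi_{M,a}\Big\|_\perp\le2\sqrt M\,\|f\|_\perp \tag{16}
$$

for all functions $f$ on $Z^m$. For $M\le2$, identity permutations have the same properties.

The *alternatives* of a hole are its admissible fillings that agree with $\omega$ at the feeds inside it. If there are $M$ alternatives and the actual filling is the $a$th in lexicographic order, assign $\pi_{M,a}$ to the hole. Define a map $\psi_j$ of $Z^m$ in two steps. First, if $j$ is a feed, replace $v$ by $(\omega_j,v_1,\dots,v_{m-1})$. Second, if a hole starts at $j+R$, apply its permutation.

Since $R>\ell^2+\ell$, these decisions and the permutation depend only on $\omega_{j+1},\dots,\omega_{j+\nu-1}$, for a constant $\nu\ge R$ independent of $m$. The symbol $\omega_j$ enters only as the inserted digit.

The network has the $n=k^{\nu+m}$ nodes $(\omega_1\cdots\omega_\nu;v)$. Each averages the $k$ sources

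$$
(\omega_2\cdots\omega_\nu c;\ \psi_1(v)),\qquad c\in Z .
$$

Every node is a source for exactly $k$ nodes. Indeed, its window tells us whether a feed occurred and which permutation was applied. What remains free is the last digit of $v$ if there was a feed, and $\omega_1$ otherwise. Thus $P$ is doubly stochastic.

Now start from any two nodes and follow sources using the same symbols $c$. After $\nu$ steps the windows agree. From then on, each feed lengthens the common prefix of the addresses until they coincide, which takes at most $Cm$ steps. All rows of $P^t$ are then equal, and this proves the first part of (15).

For the second part, let $t\ge\nu$. Fix the initial window $\omega_1\cdots\omega_\nu$ and the final window $\omega_{t+1}\cdots\omega_{t+\nu}$, and extend $\omega$ by zeros. The corresponding block of $P^t$ acts on functions of the address as

$$
f\mapsto k^{-t}\sum_{\omega_{\nu+1},\dots,\omega_t}f\circ\psi_t\circ\cdots\circ\psi_1 . \tag{17}
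$$

At most $C(\ell^2k)^{t/\ell}$ skeletons occur in this sum. To count them, divide $[1,t+\nu]$ into blocks of length $\ell$ and record the first and last marker, if any, in each block. This takes at most $\ell^2$ choices per block. The markers form at most $(t+\nu)/\ell^2+1$ chains with successive gaps at most $\ell^2$, and we record the common word of each chain. These data determine all symbols from the first marker of a block to the end of its last marker's word. The markers in between are exactly the occurrences of that word, since their test intervals lie within those of the first and last. Outside $[1,t+\nu]$ the markers and their words do not vary, so the skeleton is determined.

Call a hole *inner* if it lies in $[\nu+1,t]$. Call a position *free* if it belongs to an inner hole and is not a feed. Group together the sequences that have the same skeleton and differ only at free positions. Besides its skeleton, a group is specified by the symbols at the uncovered feeds and in at most two boundary holes. There are thus at most $C(\ell^2k^3)^{t/\ell}$ groups.

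Within a group, the inner holes run independently through their alternatives, while all inserted digits and all other permutations stay fixed. The sum over the group therefore factors into an ordered product of operators, each of which maps constants to constants. In the norm $\|\cdot\|_\perp$, an inner hole contributes at most $2\sqrt M$ by (16). A fixed permutation contributes one. An insertion contributes at most $\sqrt k$, because it is $k$-to-one onto its image.

The product of the numbers $M$ is at most $k$ raised to the number of free positions. The free positions and the feeds in $[1,t]$ are disjoint, so a group contributes at most $2^{t/\ell+1}k^{t/2}$. The norm of (17) is consequently at most

$$
Ck^{-t/2}(2\ell^2k^3)^{t/\ell}\le C\rho^t,
$$

provided $\ell$ was chosen large enough. Since the number of windows is fixed, $P^tf$ lies within $C\rho^t\|f\|$ of a function of the window alone. The contraction $P^\nu$ maps every such function to a constant. Taking $f$ with zero mean gives $\|P^{t+\nu}\|_\perp\le C\rho^t$, which completes the proof of (D).

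Physically, the value of $r$ reflects how a node suppresses the fluctuations it receives. Averaging $k$ independent inputs reduces them by a factor $1/\sqrt k$, and orienting a topology of degree $d$ provides $d/2$ inputs per node on average. Using the links in both directions doubles the number of inputs, but it also returns each node's own fluctuation to it. Equation (9) shows that this exchange is never favorable. At large degree, the optimal orientation achieves the same $r$ as an unweighted undirected Ramanujan network with about twice as many links.

Two features of the designs in Ref. [3], unidirectional links and normalized inputs, are thus necessary at almost all links and nodes in the setting of (C). A third, the absence of loops, must be given up. In that setting, the best weights are proportional to the eigenvector centrality of the source. For the uncorrelated topologies of the class, $r^2=2\langle d\rangle/\langle d^2\rangle$. Degree heterogeneity at fixed mean degree therefore improves the optimum, in contrast to its effect under uniform undirected coupling [2].

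Several questions remain open. We have not proved (3) for topologies with many short odd cycles, or found the sharp constant at odd degree. When the stability region is not round, (2) and (3) still hold, but other weights may do better than (12). Finally, the constants in (D) are large and grow as $\rho\to k^{-1/2}$. It would be useful to know whether a single family with equal nonzero eigenvalues can reach that value exactly.
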